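# The Price of Orthogonality for Lipschitz Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional network can be certified 1-Lipschitz by bounding the spectral norm of each layer or by making each layer orthogonal. Delattre et al. (2023) expected the first approach to be more expressive and left the comparison open. We carry it out for two-dimensional networks with stride one, circular padding and a fixed kernel size.

At equal depth $L$, the gap is exponential. There is a spectrally normalized ReLU network that no orthogonal ReLU network, of any width, reproduces exactly unless its output is multiplied by $e^{\Omega(L)}$. A few more layers close the gap. With $m\ge2$ extra layers, more channels and rescaled activations, the factor falls to $\exp(O(L\log^2 m/m^2))$ for every spectrally normalized network. For tanh activations this trade-off is optimal up to the logarithm. If an error is allowed instead of a factor, the worst-case relative error at depth $D\ge 2L$ is $\Theta(L/D^2)$.

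## 1. Introduction

The Lipschitz constant of a network converts classification margins into certified radii (Tsuzuku et al., 2018). It is usually controlled through the product of the spectral norms of the layers, in one of two ways. Spectral normalization bounds the largest singular value of each layer, which Gram iteration computes quickly and with a guarantee (Delattre et al., 2023). Orthogonalization sets all singular values to one (Li et al., 2019).

Delattre et al. end their paper with the belief that the first constraint is more expressive, and they propose a theoretical comparison as further work. The question decides whether computing spectral norms gives access to functions that orthogonal layers cannot represent. For dense layers and one-dimensional convolutions it does not, since extra channels turn any contraction into a block of an orthogonal layer of the same kernel size. This argument fails for images. A failure for one layer says little about networks, however: a wide nonlinear network need not imitate its target layer by layer.

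In this paper we compare the two classes as whole networks, with no limit on the width of the orthogonal one. If a 1-Lipschitz network $F$ equals $\lambda G$ with $G$ orthogonal, then certifying through $G$ divides every certified radius by $\lambda$. We call the smallest such $\lambda$ the *price of orthogonality*.

We first show that the price can be exponential in the depth when both networks use ReLU and have the same depth and kernel size. We then give a construction that reduces it to $1+\varepsilon$ with $O(\sqrt{L/\varepsilon}\,\log(L/\varepsilon))$ extra layers. Finally, we show that for tanh networks this overhead is necessary up to the logarithm. Table 1 summarizes the results.

**Table 1.** Worst-case cost of replacing a spectrally normalized network of depth $L$ by an orthogonal one with the same kernel size and any width. Constants in upper bounds on $\lambda$ depend on the kernel size.

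| Orthogonal depth | Activations | Requirement | Cost |
|---|---|---|---|
| $L$ | ReLU, leaky ReLU, absolute value | exact | $\log\lambda=\Theta(L)$ |
| $L+m$ | any, with rescaling | exact | $\log\lambda=O\big(L\log^2(m+2)/(m+1)^2\big)$ |
| $L+m$ | tanh, with rescaling | exact | $\log\lambda=\Omega\big(L/(m+1)^2\big)$ |
| $D\ge 2L$ | any | approximate | relative error $\Theta(L/D^2)$ |

## 2. Related Work

**Orthogonal layers.** The dense case follows from the unitary dilation of Halmos (1950). Anil et al. (2019) show that spectrally normalized dense networks with unit gradient norm can be orthogonalized. Emami et al. (2019) prove that unitary and contractive recurrent ReLU networks are equivalent after doubling the state.

For convolutions, Li et al. (2019) introduce the block convolution orthogonal parameterization (BCOP), following Xiao et al. (2018), and show that it misses some two-dimensional orthogonal filters. Su et al. (2022) describe orthogonal filters as paraunitary systems. Those results compare single orthogonal layers with each other. We know of no earlier separation between spectrally normalized and orthogonal networks that holds at every width. Cayley layers (Trockman and Kolter, 2021) have kernels as large as the image and fall outside our setting.

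**Sums of squares.** A filter $K$ extends to an isometric filter exactly when $I-K^*K$ is a sum of Hermitian squares. In two variables such a factorization exists for every contraction, but with no bound on its degree (Dritschel et al., 2026). Kernel methods give error $O(1/s^2)$ at degree $s$ (Fang and Fawzi, 2021; Bach and Rudi, 2023). Applied layer by layer, that rate multiplies the kernel size by about $\sqrt{L/\varepsilon}$. Our construction keeps the kernel size, and its overhead in depth is additive.

**Borrowed ideas.** Our obstruction uses the biquadratic form of Choi (1975), in the version of Choi and Lam (1977). Its link with positive definite functions that do not extend goes back to Rudin (1963). Blomenhofer et al. (2026) obtain scalar degree lower bounds from homogeneous forms that are not sums of squares.

The separation substitutes matrices for shifts, as in the theory of completely bounded forms (Arunachalam et al., 2019). Its control signals resemble those of position-based cryptography (Kent et al., 2011). The construction uses the sine window of phase estimation (Bužek et al., 1999) and linear combinations of unitaries (Childs and Wiebe, 2012), and it reuses one auxiliary state in the spirit of Åberg (2014). The identifiability of tanh networks is due to Fefferman (1994) and Vlačić and Bölcskei (2021).

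## 3. Background on Convolutional Layers

An image is a map $x:\mathbb Z_n^2\to\mathbb R^c$, with the Euclidean norm. Let $\Lambda_R=\{a\in\mathbb Z^2:\|a\|_\infty\le R\}$. A *filter of radius* $r\ge1$ has kernel size $2r+1$ and acts by
$$(Kx)(p)=\sum_{a\in\Lambda_r}K_a\,x(p+a).$$
Its symbol is $K(\theta)=\sum_aK_az^a$, where $z_j=e^{\mathbf i\theta_j}$. We write $\|K\|=\max_\theta\|K(\theta)\|_2$. This is the supremum over $n$ of the spectral norm of the layer (Sedghi et al., 2019). A *BCOP filter* is
$$U=(z_1z_2)^{-r}H\prod_{i=1}^{2r}(I-P_i+z_1P_i)(I-Q_i+z_2Q_i),\tag{1}$$
where $H$ is an orthogonal matrix and the $P_i,Q_i$ are orthogonal projections.

**Definition 1 (Networks).** A network of depth $L$ and radius $r$ maps $h_0=x$ to $h_L$, where $h_t=\sigma_t(K_th_{t-1}+b_t)$. Each $K_t$ has radius $r$, each bias $b_t$ is a constant image, and each $\sigma_t$ is a 1-Lipschitz map of the channel vector, applied at every pixel. The network is:

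- *spectrally normalized* if $\|K_t\|\le1$ for all $t$;
- *orthogonal* if each $K_t$ is obtained from a filter $U$ of radius $r$ with $U^*U=I$ or $UU^*=I$, by feeding zeros to some input channels and discarding some output channels;
- *BCOP* if, in addition, each $U$ has the form (1).

A *rescaled copy* of $\sigma$ is $u\mapsto a\,\sigma(u/a)$ with $a>0$. For ReLU and MaxMin this is $\sigma$ itself.

Allowing channels to be added and discarded at every layer only strengthens our lower bounds. In our upper bounds, these operations can be moved to the input and the output by carrying the unused channels along. This multiplies the width by a factor proportional to the depth.

Every layer $K$ of an orthogonal network satisfies
$$I-K^*K=B^*B\quad\text{for some filter } B \text{ of radius } 2r.\tag{2}$$
Indeed, $I-U^*U$ is a projection of radius $2r$, and each discarded output channel adds one more square. The lower bounds use no other property of orthogonal layers.

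**Theorem 1 (Rosenblum, 1968; Vaidyanathan, 1993, Ch. 14).** *Let $A(\phi)$ be a complex $c'\times c$ trigonometric polynomial in one variable, with exponents in $[-r,r]$ and $\|A\|\le1$. There is a $c\times c$ polynomial $B$ with exponents in $[-r,r]$ such that $A^*A+B^*B=I$. For any such $B$, there are orthogonal projections $P_i$ with*
$$\begin{pmatrix}A(\phi)\\B(\phi)\end{pmatrix}=e^{-\mathbf ir\phi}\prod_{i=1}^{2r}(I-P_i+e^{\mathbf i\phi}P_i)\begin{pmatrix}A(0)\\B(0)\end{pmatrix}.$$

Orthogonality therefore has no price for one-dimensional signals.

## 4. Expressiveness of Orthogonal Convolutional Networks

All proofs are in the appendix. The constant $c_0>0$ is absolute, and $C_r$ depends only on $r$.

### 4.1. Separation at equal depth

**Theorem 2 (Main result).** *Let $r,L\ge1$ and $\sigma(u)=\max(u,\nu u)$ with $-1\le\nu<1$. There is a spectrally normalized network $F$ of depth $L$ and radius $r$, with at most $6L+3$ channels, each applying $\sigma$ or the identity, for which the following holds.*

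*Let $n>4Lr$. Let $G$ be an orthogonal network of depth $L$ and radius $r$, with any widths and biases, whose channels apply $\sigma$ or the identity. Let $A$ be any linear map of norm at most one, and let $\lambda>0$.*

- *If $\lambda AG=F$, then $\lambda\ge e^{c_0L}$.*
- *If $\lambda AG$ equals the pooled logit $f(x)=n^{-1}\sum_pF(x)(p)_1$, then $\lambda\ge e^{c_0L}/\sqrt3$.*

*It is enough that the equality hold near the origin, or that it hold on all inputs up to a bounded error.*

The case $\nu=0$ is ReLU. The case $\nu=-1$ also covers networks $G$ with MaxMin activations, because MaxMin is the pair (identity, absolute value) up to rotations of the channels. The Lipschitz constants of $F$ and $f$ are bounded below by an absolute constant, so their spectral-norm certificates are tight up to a constant factor.

The proof starts from a contractive filter that increases the variance of a random field which is stationary on a small patch. No orthogonal layer can do this. To make the gain accumulate, layer $t$ of $F$ receives a control signal split into two shares. The shares start at opposite corners of the receptive field and cannot meet before layer $t$. This forces any network of depth $L$ to reproduce the filters of $F$ along every path, and each layer then costs a constant factor.

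### 4.2. Orthogonalization with extra layers

**Theorem 3.** *Let $F$ be a spectrally normalized network of depth $L$ and radius $r$, with at most $c$ channels.*

- *For every $m\ge0$, there is a BCOP network $G$ of radius $r$, depth $L+m$ and width at most $C_r(m+1)^2c$, such that $F=\lambda G$ for all $n$, with*
$$\lambda\le\exp\Big(C_r\,\frac{L\log^2(m+2)}{(m+1)^2}\Big).$$
- *For every $s\ge1$, there is a BCOP network $G$ of radius $r$, depth $L+2s$ and width at most $C_rs^2c$, such that for all $n$ and $x$,*
$$\|G(x)-F(x)\|\le\frac{13L}{s^2}\,\|x\|.$$

*In both cases the activations of $G$ consist of identities and rescaled copies of those of $F$.*

For a window $w:\mathbb Z^2\to\mathbb R$ with finite support, define
$$(V_wx)(p)=\big(w(j)\,x(p+j)\big)_j.$$
If $\|w\|_2=1$, this is an isometry that stores a weighted patch in the channels of each pixel. Activations pass through $V_w$ after rescaling.

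A Fourier transform across the stored copies separates frequencies up to $1/(rs)$, where $rs$ is the radius of the window. Near a given frequency, a contractive filter agrees to first order with a block of a BCOP filter of the same radius. This block is built from the horizontal and vertical slices of the symbol, to which Theorem 1 applies. The window is prepared once and serves all layers, so the overhead is additive. Algorithm 1 gives the approximate version.

> **Algorithm 1:** Orthogonalize$(F,s)$
>
> 1. $w\gets$ sine window on $\Lambda_{rs}$
> 2. Apply $V_w$, using $s$ layers
> 3. **for** $t=1,\dots,L$
> 4. &emsp;**for** each frequency $\alpha$ of a $(2rs+2)\times(2rs+2)$ grid
> 5. &emsp;&emsp;Factor the two slices of $K_t$ through $\alpha$ by Theorem 1
> 6. &emsp;&emsp;$M_\alpha\gets$ interleaved product of the two factorizations
> 7. &emsp;Apply $\bigoplus_\alpha M_\alpha$ in the Fourier basis of the copies, and add the bias
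> 8. &emsp;Apply $u\mapsto w(j)\,\sigma_t(u/w(j))$ to copy $j$
> 9. Apply $V_w^*$, using $s$ layers

### 4.3. Optimality of the overhead

**Theorem 4.** *Let $r,L\ge1$.*

- *For every $m\ge0$, there is a spectrally normalized tanh network $F$ of depth $L$ and radius $r$, with three channels, for which the following holds. Let $G$ be an orthogonal network of radius $r$, depth $L+m$ and any width, whose channels apply rescaled copies of $\tanh$ or the identity. If $F=\lambda G$ for all $n$, with $\lambda>0$, then*
$$\lambda\ge\exp\big(c_0L/(m+1)^2\big).$$
- *For every $D\ge L$, there is a linear spectrally normalized network $F$ of depth $L$ and radius $r$, with three channels, for which the following holds. For $n>6Dr$, every orthogonal network $G$ of radius $r$ and depth $D$, with any width and any activations, satisfies*
$$\sup_{x\ne0}\frac{\|G(x)-F(x)\|}{\|x\|}\ge\frac{c_0L}{D^2}.$$

The first part matches the exact bound of Theorem 3 for every $m$, up to the logarithm. The second matches the approximate bound when $D\ge2L$, with constants independent of the kernel size.

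## 5. Conclusion

For two-dimensional networks with a fixed kernel size, spectral normalization is more expressive than orthogonalization, as Delattre et al. expected. For exact representation at equal depth, the advantage can be exponential however wide the orthogonal network is. It disappears after adding about $\sqrt L\log L$ layers and polynomially more channels, even if the orthogonal layers are restricted to BCOP.

These are worst-case statements with small constants in the lower bounds, and they say nothing about training. For ReLU we prove the exponential bound only at equal depth. For arbitrary activations, our bounds on the approximation error do not match when $D-L=o(L)$. We also do not know whether the logarithm and the growth in width in Theorem 3 are necessary.

## A. A contractive filter that increases local variance

A *locally stationary field* on $\Lambda_R$ is a centered Gaussian family $\xi(p)\in\mathbb R^3$, $p\in\Lambda_R$, such that $\mathbb E\,\xi(p)\xi(q)^\top$ depends only on $p-q$. For a filter $Y$ of radius at most $R$, put
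$$e(Y)=\mathbb E\,|(Y\xi)(0)|^2.$$
Expanding the square shows that $e(Y)$ is a linear function of $Y^*Y$.

**Lemma 1.** *There is an absolute constant $c_1\in(0,1]$ with the following property. For $R\ge Lr$, there are a three-channel filter $K$ of radius $r$ with $\|K\|\le1$, and a locally stationary field on $\Lambda_R$, such that $e(I)=1$ and $e(K^L)>1+c_1Lr^2/R^2$.*

*Proof.* **Choi's matrix.** For $x=(x_0,x_1,x_2)\in\mathbb R^3$, with indices modulo 3, let
$$C(x)=\operatorname{diag}(2x_i^2+x_{i+1}^2)-xx^\top.$$
If no $x_i$ vanishes, put $t_i=x_{i+1}^2/x_i^2$. Then $C(x)\succeq0$ is equivalent to $\sum_i(2+t_i)^{-1}\le1$. Since $t_0t_1t_2=1$, this reduces to $t_0t_1+t_1t_2+t_2t_0\ge3$, which holds by the AM–GM inequality. By continuity, $C\succeq0$ everywhere.

The matrix $C$ is not a Hermitian square of a linear matrix function. Suppose that $y^\top C(x)y=|\sum x_iy_ka_{ik}|^2$ for complex vectors $a_{ik}$ and all real $x,y$. Comparing coefficients gives $|a_{kk}|=1$, $a_{k+2,k}=0$, and
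$$\operatorname{Re}\langle a_{ii},a_{kk}\rangle+\operatorname{Re}\langle a_{ik},a_{ki}\rangle=-1\qquad(i\ne k).$$
One of $a_{ik},a_{ki}$ is always zero. Hence $|a_{00}+a_{11}+a_{22}|^2=3-6<0$, a contradiction.

Let $J=\operatorname{diag}(\mathbf i,1,1)$ and $\widetilde C(u)=J^*C(1,u_1,u_2)J$. By homogeneity, $\widetilde C$ is not of the form $A_1^*A_1$ with $A_1$ affine in $u$. The set of such squares, with any number of rows, is closed: it is the image of the cone of positive semidefinite $9\times9$ Gram matrices under a linear map that annihilates no nonzero element of that cone. So $\widetilde C$ is at positive distance from this set, in the uniform norm on $[-1,1]^2$.

**The filter.** Let $\rho=R/r\ge L$ and $\eta=\delta/\rho$, where $\delta\in(0,1)$ is a small absolute constant. With $s_j=\sin\theta_j$ and $q_j=2-2\cos\theta_j\ge s_j^2$, set
$$P(\theta)=\begin{pmatrix}\eta^2+q_1&\mathbf i\eta s_1&\mathbf i\eta s_2\\-\mathbf i\eta s_1&q_1+q_2&-s_1s_2\\-\mathbf i\eta s_2&-s_1s_2&q_2+\eta^2\end{pmatrix}\succeq J^*C(\eta,s_1,s_2)J\succeq0.$$
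This symbol has real coefficients and radius one, and $\operatorname{tr}P\le\min\{18,\,2\eta^2+2|\theta|^2\}$. Thus $K(\theta)=I-P(r\theta)/18$ is a real filter of radius $r$ with $0\preceq K\preceq I$.

Put $\tau=L/9$ and $\gamma=\delta\tau\eta^2=\delta^3Lr^2/(9R^2)$. Suppose that $(1+\gamma)I-K^{2L}=B^*B$ with $B$ of radius $R$, and let $A(\theta)=\tau^{-1/2}B(\theta/r)$. The inequalities $2Lt-2L^2t^2\le1-(1-t)^{2L}\le2Lt$ on $[0,1]$ give
$$\delta\eta^2I+P-\tfrac{L}{18}P^2\preceq A^*A\preceq\delta\eta^2I+P.\tag{3}$$
In particular, $\|A(\theta)\|\le2(\eta+|\theta|)$ on $\mathbb R^2$.

The frequencies of $A$ lie in $[-\rho,\rho]^2$. Hence $A$ equals its convolution with $\rho^2\varphi(\rho\,\cdot)$, where $\varphi$ is a fixed Schwartz function whose Fourier transform is one on $[-1,1]^2$. For $\|\theta\|_\infty\le\eta$, the second derivatives therefore satisfy
$$\|\partial^2A(\theta)\|\le\rho^2\int|\partial^2\varphi(v)|\,\|A(\theta-v/\rho)\|\,dv=O(\rho).$$
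By Taylor's formula, $A(\eta u)/\eta=A_1(u)+O(\delta)$ on $[-1,1]^2$, with $A_1$ affine and $\|A_1\|=O(1)$. Also $P(\eta u)/\eta^2=\widetilde C(u)+O(\eta^2)$ and $L\eta^2\le\delta^2$. So (3) gives $A_1^*A_1=\widetilde C+O(\delta)$, which is impossible for small $\delta$. Fix such a $\delta$ and let $c_1=\delta^3/9$.

**The field.** The cone of symbols $B^*B$, with $B$ a real filter of radius $R$, is convex, and it is closed by the same Gram matrix argument. So there is a linear functional $\ell$ that is nonnegative on this cone and negative at $(1+\gamma)I-K^{2L}$.

On filters $B$ with one output channel, $B\mapsto\ell(B^*B)$ is a positive semidefinite quadratic form. It is thus the covariance form of a centered Gaussian family $\xi$ on $\Lambda_R$. Its entries are values of $\ell$ on symmetrized monomials in $z^{p-q}$, so $\xi$ is locally stationary. We have $e(K^L)>(1+\gamma)e(I)$. This forces $\xi\neq0$, hence $e(I)>0$, and we normalize. ∎

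**Lemma 2.** *Let $R\ge r$ and $\gamma=c_1r^2/(8R^2)$. There are a three-channel filter $K$ of radius $r$ and a locally stationary field on $\Lambda_R$ such that $\|K\|^2\le1-\gamma$, the coefficients $K_{\pm(r,r)}$ are invertible, and for each channel $i$,*
$$\mathbb E\,\xi(0)_i^2=1,\qquad\mathbb E\,(K\xi)(0)_i^2\ge1+\gamma.$$

*Proof.* Apply Lemma 1 with $L=1$, and multiply $\xi$ by $\sqrt3$. Every real symmetric matrix is orthogonally similar to one with constant diagonal. We can therefore rotate the input and output channels so that all input variances equal one and all output variances exceed $1+8\gamma$. Multiply $K$ by $(1+8\gamma)^{-1/4}$. Since $8\gamma\le1$, both required inequalities now hold strictly. A small perturbation of $K$ makes the two corner coefficients invertible. ∎

## B. Proof of Theorem 2

Take $K,\xi,\gamma$ from Lemma 2 with $R=2r$, so that $\gamma$ is an absolute constant. Let $\kappa=\sqrt{\gamma/2}$ and $d=(r,r)$.

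The input of $F$ consists of a signal $x$ and controls $u_t,v_t$ for $1\le t\le L$, each with three channels. Every layer shifts the controls not yet used, by $d$ and $-d$ respectively, and computes
$$h_t=\sigma(Kh_{t-1}+\kappa g_t),\qquad g_t(p)=u_t(p+td)+v_t(p-td),\qquad h_0=x.$$
The output is $h_L$. Each layer has radius $r$ and norm at most one, because $\|K\|^2+2\kappa^2\le1$. Varying $u_L$ where it is large and positive shows that $F$ and $f$ have Lipschitz constant at least $\kappa$.

To treat both statements together, suppose that $\lambda AG=A^0F$, where $A^0$ is the identity or the pooling map. Let $U_1,\dots,U_L$ be the linear layers of $G$. A *unit* is one channel of one layer at one pixel.

### B.1. Reduction to a network that respects the shares

Let $\mathcal G$ be the finite set of networks $G'$ with the following properties:

- their linear layers are $U_1,\dots,U_L$, with no biases;
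- each unit applies $\sigma$, the identity, or multiplication by $\nu$, and the choice may depend on the pixel;
- $\lambda AG'=A^0F$ on all inputs.

The directional derivative of a network at an input is a network of this shape. A $\sigma$-unit remains a $\sigma$-unit if its preactivation is zero at that input, and becomes linear otherwise.

Since $F$ is positively homogeneous, $\mathcal G$ is nonempty. If the equality holds near the origin, take the directional derivative of $G$ at zero. If it holds up to a bounded error, take $\lim_{\tau\to\infty}G(\tau\,\cdot)/\tau$, which deletes the biases. Replace $G$ by a member of $\mathcal G$ with the fewest $\sigma$-units.

Let $\mathcal N$ be the subspace of inputs with $x=0$ and all $g_t=0$. The map $F$ is invariant under translation by $\zeta\in\mathcal N$, so the directional derivative of $G$ at $\zeta$ again lies in $\mathcal G$. By minimality, the preactivation of every $\sigma$-unit vanishes on $\mathcal N$.

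By induction on the layers, every preactivation and every output $\psi$ then satisfies $\psi(\,\cdot+\zeta)=\psi(\cdot)+\psi(\zeta)$ for $\zeta\in\mathcal N$. In particular, the preactivations of $\sigma$-units are invariant under translation by $\mathcal N$.

Such a preactivation can depend on $g_t(q)$ only if its receptive field contains both $q+td$ and $q-td$. Otherwise, a change in one share could be offset by a change in the other share that the unit does not see. For a unit of layer $s$ at pixel $p$, and $n>4Lr$, containing both points means $\|p-q\|_\infty\le(s-t)r$. We obtain:

> (∗) The preactivation of a $\sigma$-unit of layer $s$ at pixel $p$ does not depend on $g_t$ for $t>s$, and it depends on $g_s$ only through $g_s(p)$.

### B.2. An identity along every path

Set all $v_t=0$, and use $(x,g_1,\dots,g_L)$ as coordinates. Let $y_t$ be the output of layer $t$ of $G$ when $g_{t+1}=\dots=g_L=0$. By (∗), the preactivation of layer $t$ is then $U_ty_{t-1}$ plus a linear function of $g_t$. For a $\sigma$-unit at pixel $q$, this linear function has the form $\langle k,g_t(q)\rangle$ with $k\in\mathbb R^3$.

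Fix a pixel $p$ and a channel $i$. Let $g_t$ vanish outside $p$. Let $g_t(p)$ have coordinate $\tau$ in channel $i$, and coordinates $\tau^2,\tau^4$ in the other two. With the other variables fixed, an output $\psi$ of layer $t$ agrees with polynomials $\psi_\pm(\tau)$ as $\tau\to\pm\infty$. Define the linear operation
$$\mathcal J_{t,p,i}\,\psi=\frac{\psi_+(0)-\psi_-(0)}{1-\nu}.$$

This operation annihilates every unit that uses the same linear branch at both ends. The remaining units are the $\sigma$-units at $p$ whose vector $k$ is a nonzero multiple of $e_i$. For them it returns $\operatorname{sign}(k_i)$ times the preactivation at $g_t=0$. Therefore
$$\mathcal J_{t,p,i}\,y_t(q)=\mathbb 1_{q=p}\,E_{t,p,i}\,(U_ty_{t-1})(p).$$
The matrices $E_{t,p,i}$ are diagonal with entries in $\{0,\pm1\}$, and their supports are disjoint for $i=1,2,3$. In the same way,
$$\mathcal J_{t,p,i}\,h_t(q)=\mathbb 1_{q=p}\,\Pi_i(Kh_{t-1})(p),\qquad\Pi_i=e_ie_i^\top.$$

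Choose a pixel $p_L$, offsets $a_t\in\Lambda_r$ and channels $i_t$, and put $p_{t-1}=p_t+a_t$. Apply $\mathcal J_{t,p_t,i_t}$ for $t=L,\dots,1$ to the equality $\lambda Ay_L=A^0h_L$. Comparing the coefficients of $x(p_0)$ gives
$$\lambda A_{p_L}E_{L,p_L,i_L}U_{L,a_L}\cdots E_{1,p_1,i_1}U_{1,a_1}\,\iota=A^0_{p_L}\Pi_{i_L}K_{a_L}\cdots\Pi_{i_1}K_{a_1}.\tag{4}$$
Here $\iota$ is the inclusion of the signal channels, and $A_p,A^0_p$ are the blocks of $A,A^0$ that read pixel $p$.

### B.3. Substituting the locally stationary field

Write $\xi(a)=\Xi(a)Z$, where $Z$ is a standard Gaussian vector in $\mathbb R^N$. The matrix $\Gamma=\Xi(a)\Xi(a)^\top$ does not depend on $a$ and has unit diagonal. Using the pseudoinverse, put $S_a=(\Gamma^{1/2})^+\Xi(a)$. Then:

- $\Gamma^{1/2}S_a=\Xi(a)$;
- $S_aS_{a'}^\top$ depends only on $a-a'$;
- $\|S_0\|\le1$.

Let $Y$ be an image whose values are matrices with three columns, equipped with the Frobenius norm. For a filter $B$ of radius at most $2r$, define
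$$(B\circ Y)(p)=\sum_aB_aY(p+a)S_a.$$
Expanding the square and summing over $p$ shows that $\|B\circ Y\|^2$ is a linear function of $B^*B$. By (2),
$$\|U_t\circ Y\|\le\|I\circ Y\|\le\|Y\|.$$

Row $i$ of $\sum_aK_a\Xi(a)$ has squared norm at least $1+\gamma$, and row $i$ of $\Gamma^{1/2}$ has norm one. So there is an $N\times3$ matrix $T_i$, with $\|T_i\|\le1$, whose action on the right sends the former to $\sqrt{1+\gamma}$ times the latter. For the constant image $Y_0\equiv\Gamma^{1/2}$, this says that
$$\sum_i\Pi_i(K\circ Y_0)T_i=\sqrt{1+\gamma}\;Y_0.\tag{5}$$

Now start from $\widetilde Y_0=\iota Y_0$ and define
$$\widetilde Y_t(p)=\sum_iE_{t,p,i}\,(U_t\circ\widetilde Y_{t-1})(p)\,T_i.$$
The three matrices $E_{t,p,i}$ select disjoint rows, so $\|\widetilde Y_L\|\le\|Y_0\|=\sqrt3\,n$.

Multiply (4) on the right by $\Gamma^{1/2}S_{a_1}T_{i_1}\cdots S_{a_L}T_{i_L}$, and sum over $p_L$ and all offsets and channels. By (5),
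$$\lambda A\widetilde Y_L=(1+\gamma)^{L/2}A^0Y_0,$$
where $A$ and $A^0$ act on each column. If $A^0$ is the identity, then $\|A^0Y_0\|=\sqrt3\,n$, so $\lambda\ge(1+\gamma)^{L/2}$. If $A^0$ is the pooling map, then $\|A^0Y_0\|=n$, so $\lambda\ge(1+\gamma)^{L/2}/\sqrt3$. ∎

## C. Proof of Theorem 3

### C.1. Corners and windows

We allow complex coefficients in this section. A *corner* is a filter $\Pi UE$, where $U$ has the form (1) with $H$ unitary, and $\Pi,E$ are constant contractions. We use the following facts.

- Corners are closed under direct sums and under multiplication by constant contractions.
- Each monomial $z^aI$ with $a\in\Lambda_r$ is a corner: take all projections equal to $0$ or $I$.
- Each filter of radius $r$ with $\sum_a\|K_a\|\le1$ is a corner. It factors through $\bigoplus_az^aI$, with weights $\|K_a\|^{1/2}$ on each side.
- If $T(z_2)$ is a contraction with exponents in $[-r,r]$, then $z_1^{\pm r}T(z_2)$ is a corner, by Theorem 1. The variables can be exchanged.

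The real part of a corner, taken coefficientwise, is a layer of a BCOP network. To see this, extend $\Pi$ and $E$ to unitaries on separate extra channels, on which $U$ acts as the identity. Move constant unitaries to the left by conjugating the projections, and identify $\mathbb C$ with $\mathbb R^2$. Since $K$ and $V_w$ are real, the identities and error bounds below survive taking real parts.

If $w$ is supported in $\Lambda_{rs}$ and $\|w\|_2=1$, then $V_w$ is a constant isometry followed by channelwise shifts. So $V_w$ and $V_w^*$ are each a product of $s$ corners. Define the mixed difference
$$\nabla w(j)=w(j)-w(j-e_1)-w(j-e_2)+w(j-e_1-e_2).$$

**Lemma 3.** *Let $K$ have radius $r$ and $\|K\|\le1$, and let $w$ have finite support. With $A_r=2(2r+1)^4$, there are corners $M,N$ such that*
$$MV_w-V_wK=A_r\,NV_{\nabla w},\qquad\|MV_w-V_wK\|\le\tfrac{\pi^2}{2}r^2\|\nabla w\|_2.$$

*Proof.* Fix a frequency $\alpha$, and write $\delta=\theta-\alpha$ and $\zeta_j=e^{\mathbf i\delta_j}$. Apply Theorem 1 to the slices $K(\alpha_1+\phi,\alpha_2)$ and $K(\alpha_1,\alpha_2+\phi)$. Their complements $B_1,B_2$ satisfy $B_1(0)^*B_1(0)=B_2(0)^*B_2(0)$. After multiplying $B_2$ on the left by a unitary, we may assume that $B_1(0)=B_2(0)$.

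The two factorizations then end in the same isometry $E$. Call their projections $P_i$ and $Q_i$, and let $\Pi$ select the top block. Set
$$M_\alpha=(\zeta_1\zeta_2)^{-r}\,\Pi\prod_{i=1}^{2r}(I-P_i+\zeta_1P_i)(I-Q_i+\zeta_2Q_i)\,E.$$
This is a corner, because $I-P+\zeta_jP$ is $I-P+z_jP$ times a constant unitary. On each of the lines $\zeta_1=1$ and $\zeta_2=1$, one family of factors is the identity, so $M_\alpha=K$ there. Thus
$$\Delta_\alpha:=M_\alpha-K=(1-\zeta_1)(1-\zeta_2)Z_\alpha$$
for a filter $Z_\alpha$ of radius $r$.

We have $\|\Delta_\alpha\|\le2$. The coefficients of $Z_\alpha$, as a polynomial in $\zeta$, are partial sums of those of $\Delta_\alpha$. Their norms therefore sum to at most $A_r$, and $Z_\alpha/A_r$ is a corner. Bernstein's inequality in each variable gives $\|\partial_1\partial_2\Delta_\alpha\|\le2r^2$. Taking $|\delta_j|\le\pi$, we get
$$\|\Delta_\alpha(\theta)\|\le2r^2|\delta_1\delta_2|\le\tfrac{\pi^2}{2}r^2|1-\zeta_1||1-\zeta_2|.\tag{6}$$

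Index the copies by a $q\times q$ square containing the supports of $w$ and $\nabla w$. Let $\mathcal F$ be the unitary discrete Fourier transform in this index, with frequencies $\alpha\in(2\pi/q)\mathbb Z_q^2$. Block $\alpha$ of $\mathcal FV_w$ is the scalar $v_\alpha=q^{-1}\sum_jw(j)\zeta^j$. Block $\alpha$ of $\mathcal FV_{\nabla w}$ is $(1-\zeta_1)(1-\zeta_2)v_\alpha$. Take
$$M=\mathcal F^*\Big(\bigoplus_\alpha M_\alpha\Big)\mathcal F,\qquad N=\mathcal F^*\Big(\bigoplus_\alpha Z_\alpha/A_r\Big)\mathcal F.$$
Block $\alpha$ of $\mathcal F(MV_w-V_wK)$ is $v_\alpha\Delta_\alpha$, which proves the identity. The norm bound follows from (6) and Parseval's identity. ∎

### C.2. The approximate construction

Let $R=rs$ and $w=w_0\otimes w_0$, where
$$w_0(j)=(R+1)^{-1/2}\cos\frac{\pi j}{2R+2}\qquad(|j|\le R).$$
Then $\|w\|_2=1$ and
$$\|\nabla w\|_2=\sum_j\big(w_0(j)-w_0(j-1)\big)^2=2-2\cos\frac{\pi}{2R+2}\le\frac{\pi^2}{4R^2}.$$
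Write $V=V_w$. Lemma 3, restricted to the copies in $\Lambda_R$, gives layers $M_t$ with
$$\|M_tV-VK_t\|\le\frac{\pi^4}{8s^2}\le\frac{13}{s^2}.$$

The network $G$ first applies $V$. It then applies $L$ layers with filters $M_t$ and biases $Vb_t-(M_tV-VK_t)h_{t-1}(0)$, which are constant images. Their activation $\widetilde\sigma_t$ acts on copy $j$ by $u\mapsto w(j)\sigma_t(u/w(j))$, so that $\widetilde\sigma_t(Vy)=V\sigma_t(y)$. Finally, $G$ applies $V^*$.

Let $y_t$ be the state after the $t$-th of these $L$ layers, with $y_0=Vx$. All maps are 1-Lipschitz, so
$$\|y_t-Vh_t\|\le\|y_{t-1}-Vh_{t-1}\|+\frac{13}{s^2}\|h_{t-1}(x)-h_{t-1}(0)\|.$$
The last norm is at most $\|x\|$. Summing over $t$ and using $V^*V=I$ proves the bound. Each layer uses $O(R^2c)$ channels. ∎

### C.3. The exact construction

Fix a filter $K$ of radius $r$ with $\|K\|\le1$. For nonnegative weights of finite support, write $\mu\to\mu'$ if some corner $M$ satisfies
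$$MV_{\sqrt\mu}=V_{\sqrt{\mu'}}K.$$
Copies can be split, merged, attenuated and multiplied by signs using constant contractions. Such relations can therefore be added and multiplied by positive numbers. They also remain true if $\mu$ is increased or $\mu'$ is decreased. We use two of them.

**Interior relation.** For $w\ge0$ and $0<\beta<1$,
$$w^2+(A_r/\beta)^2(\nabla w)^2\to(1-\beta^2)w^2.\tag{7}$$
Indeed, apply $M\oplus N$ from Lemma 3 to the pair $V_w$ and $\sqrt{1-\beta^2}\,(A_r/\beta)V_{\nabla w}$. Combining the results with the unit row $(\sqrt{1-\beta^2},-\beta)$ gives $\sqrt{1-\beta^2}\,V_wK$.

**Boundary relation.** For an integer interval $[a,b]$ and any weight $\chi$ in the second variable,
$$\mathbb 1_{[a,b]}\otimes\chi\to\mathbb 1_{[a+2r,b]}\otimes\chi,\qquad\mathbb 1_{[a,b]}\otimes\chi\to\mathbb 1_{[a,b-2r]}\otimes\chi.\tag{8}$$
To prove the first, write $K=\sum_eK^{(e)}(z_2)z_1^e$. Let $T(z_2)$ have blocks $K^{(j'-j+r)}(z_2)$, for $j\in[a+2r,b]$ and $j'\in[a,b]$. This is a section of a Laurent operator of norm at most one, so $z_1^rT(z_2)$ is a corner. It maps $(z_1^{j'}I)_{j'}$ to $(z_1^jK)_j$. Apply it to each copy in the second variable. The second relation is symmetric, and the two variables can also be exchanged.

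**The window.** Let $R>2r$ and $\beta=2\log R/R<1$. Define weights on $\mathbb Z$ and $\mathbb Z^2$ by
$$\mu(j)=e^{-2\beta|j|}\mathbb 1_{|j|<R},\qquad\omega=\beta^2\mathbb 1_{[-R,R]},\qquad\Omega=(\mu+\omega)\otimes(\mu+\omega).$$
Inside the support of $\mu$, first differences of $\sqrt\mu$ are at most $2\beta\sqrt\mu$. At the two ends they equal $e^{-\beta(R-1)}\le3\beta^2$. Their squares are thus at most $9\beta^2(\mu+\omega)$. For $w=\sqrt\mu\otimes\sqrt\mu$, it follows that $(\nabla w)^2\le81\beta^4\Omega$. By (7),
$$\mu\otimes\mu+81A_r^2\beta^2\,\Omega\to(1-\beta^2)\,\mu\otimes\mu.$$

Apply (8) to the intervals $[0,R]$ and $[-R,-1]$, keeping their outer endpoints. This gives
$$\omega\otimes\mu\to\omega'\otimes\mu,\qquad\mu\otimes\omega\to\mu\otimes\omega',\qquad\omega\otimes\omega\to\omega'\otimes\omega,$$
where
$$\omega'=\omega-\beta^2\mathbb 1_{[-2r,2r-1]}\ge\omega-e^{4r}\beta^2\mu.$$
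Adding the four relations yields
$$(1+81A_r^2\beta^2)\,\Omega\to(1-3e^{4r}\beta^2)\,\Omega,$$
provided that $R$ is large enough in terms of $r$. Hence $\Omega\to\rho^2\Omega$ with $\rho=\exp(-C_r\log^2R/R^2)$. Neither $\Omega$ nor $\rho$ depends on $K$.

**The network.** Take $R=r\lfloor m/2\rfloor$. Let $w$ now be $\sqrt\Omega$ normalized to unit norm, and let $V=V_w$. We have corners $M_t$ with $M_tV=\rho VK_t$. Use the bias $\rho^tVb_t$, and rescale the activation on copy $j$ by $\rho^tw(j)$.

The state after layer $t$ is then exactly $\rho^tVh_t$. Applying $V^*$ gives $G=\rho^LF$, so $\lambda=\rho^{-L}$. The width is at most $C_rR^2c$. If $m$ is odd, add an identity layer.

For the finitely many small values of $m$, note that $K_t/(2r+1)^2$ is itself a corner. The same construction with a one-point window gives $\lambda=(2r+1)^{2L}$, which meets the bound after increasing $C_r$. ∎

## D. Proof of Theorem 4

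### D.1. Approximation with arbitrary activations

Take $K$ and $\xi$ from Lemma 1 with $R=3Dr$. Let $F=K^L$ and $\gamma=c_1L/(9D^2)$. Let $x$ equal $\xi$ on $\Lambda_R$ and zero elsewhere. We may assume $G(0)=0$, since otherwise the supremum is infinite.

Let $y_s$ be the output of layer $s$ of $G$ at $x$, minus its output at zero. It is a shift-equivariant function of $x$ with receptive radius $sr$. The law of $\xi$ is invariant under shifts within $\Lambda_R$. So for $p,q\in\Lambda_{2r}$, the moment $\mathbb E\,y_{s-1}(p)y_{s-1}(q)^\top$ depends only on $p-q$.

Let $U_s$ be the linear layer. By (2) and the Lipschitz property of the activation,
$$\mathbb E|y_s(0)|^2\le\mathbb E|(U_sy_{s-1})(0)|^2\le\mathbb E|y_{s-1}(0)|^2.$$
Thus $\mathbb E|G(x)(0)|^2\le1$, whereas $\mathbb E|F(x)(0)|^2>1+\gamma$. The root mean square error at pixel zero is at least $\sqrt{1+\gamma}-1\ge\gamma/3$.

The error has the same law at every pixel of $\Lambda_{2Dr}$. Therefore
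$$\mathbb E\|G(x)-F(x)\|^2\ge(4Dr+1)^2\,\frac{\gamma^2}{9}\ge\Big(\frac{2\gamma}{9}\Big)^2\,\mathbb E\|x\|^2,$$
since $\mathbb E\|x\|^2=(6Dr+1)^2$. This proves the second part. ∎

### D.2. Linear independence of tanh units

The following lemma is a form of the identifiability theorem of Vlačić and Bölcskei (2021). We give a short proof from Theorem 3 of Ax (1971), in the following case. If $y_1,\dots,y_k$ are real-analytic on $\mathbb R^N$ and linearly independent over $\mathbb Q$ modulo constants, then the field $\mathbb R(y,e^y)$ has transcendence degree at least $k+\operatorname{rank}(\partial y/\partial x)$ over $\mathbb R$.

**Lemma 4.** *Let $f_i=\tanh\psi_i$ be finitely many nonconstant real-analytic functions on $\mathbb R^N$, pairwise distinct up to sign. Suppose that each $\psi_i$ is an affine combination of the coordinates and the $f_j$. Then the constant $1$, the coordinates and the $f_i$ are linearly independent.*

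*Proof.* Let $y_1,\dots,y_k$ be a $\mathbb Z$-basis, modulo constants, of the group generated by the $2\psi_i$. Put $X_j=e^{y_j}$. Then
$$f_i=1-\frac{2}{1+g_iX^{n_i}},\qquad g_i>0,\quad n_i\in\mathbb Z^k\setminus\{0\}.$$
In particular, every $y_j$ lies in $\mathbb R(x,X)$.

Let $\varrho=\operatorname{rank}(\partial y/\partial x)$. The gradients of the elements of $\mathbb R(y,X)$ span a space of dimension $\varrho$. Any $N-\varrho$ coordinates whose gradients complete this span are algebraically independent over that field, as one sees by differentiating a relation of minimal degree. By Ax's theorem, $\mathbb R(x,X)$ has transcendence degree at least $N+k$. So $x$ and $X$ are algebraically independent.

A linear relation therefore holds as an identity in indeterminates, and its coefficients on the coordinates vanish. Substitute generic integer powers of one variable $t$ for the $X_j$, and change the signs of some $f_i$. The relation becomes
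$$\sum_i\frac{a_i}{1+g_it^{q_i}}=\text{constant},$$
with $q_i\ge1$ and distinct pairs $(g_i,q_i)$.

Suppose that some $a_i\ne0$, and let $q$ be the least $q_i$ with $a_i\ne0$. For every large prime $\ell$, the coefficient of $t^{\ell q}$ gives $\sum_{q_i=q}a_ig_i^\ell=0$. This is impossible, because the largest $g_i$ with $a_i\neq0$ dominates. ∎

### D.3. Exact representation of tanh networks

Take $K,\xi,\gamma$ from Lemma 2 with $R=(m+2)r$, so that $\gamma=c_1/(8(m+2)^2)$. Let
$$h_0=x,\qquad h_t=\tanh(Kh_{t-1}),\qquad F=h_L.$$
Since $F=\lambda G$ for all $n$, we may regard all units as functions of finitely many pixels of $\mathbb Z^2$. Let $U_s$ be the linear layers of $G$.

**Expansion of the units.** At $x=0$, the derivative of $h_t(p)$ with respect to $x(p\pm t(r,r))$ is the invertible matrix $K_{\pm(r,r)}^t$. So the functions $h_t(p)_i$ are pairwise distinct up to sign, and each depends on both extreme corners of $p+\Lambda_{tr}$.

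Call $\tanh(\psi/a)$ the *normalized output* of a unit $a\tanh(\psi/a)$. Choose one representative, up to sign, of each nonconstant normalized output of $F$ and $G$, using the $h_t(p)_i$ whenever possible. By Lemma 4, every preactivation and output has a unique affine expansion in the inputs and these representatives. The coefficients of $h_t$ in the output of layer $s$ of $G$ form a filter $Y_{s,t}$.

A tanh channel of layer $s$ with scale $a$ is a *copy of level* $t$ if its normalized output at pixel zero is $\pm h_t(j)_i$ for some $j,i$. Its receptive field must contain both extreme corners, so $\|j\|_\infty\le(s-t)r$. Let $\mu_{s,t}$ be the sum of $a^2$ over the copies of level $t$ in layer $s$. For the input, put $Y_{0,0}=I$ and $\mu_{0,0}=3$.

The rows of $Y_{s,t}$ are as follows:

- an identity channel has the corresponding row of $U_sY_{s-1,t}$;
- a copy of level $t$ has the row $\pm az^je_i^\top$;
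- every other row is zero.

By induction, $Y_{s,t}$ has radius at most $(s-t)r$ and vanishes for $s<t$. Moreover, $\tanh$ is injective. So for a copy of level $t+1$, the corresponding row of $U_sY_{s-1,t}$ is $\pm az^je_i^\top K$.

**Variance balance.** Suppose that $s\le t+m+1$, so that $Y_{s-1,t}$ has radius at most $R-2r$. Then (2) gives $e(U_sY_{s-1,t})\le e(Y_{s-1,t})$. By Lemma 2 and local stationarity,
$$e(az^je_i^\top)=a^2,\qquad e(az^je_i^\top K)\ge(1+\gamma)a^2$$
for the rows above. Counting the identity channels and the copies gives
$$e(Y_{s,t})-\mu_{s,t}+(1+\gamma)\mu_{s,t+1}\le e(Y_{s-1,t}),\qquad e(Y_{s,t})\ge\mu_{s,t}.\tag{9}$$

Let $m_t=\sum_{s\le t+m}\mu_{s,t}$. Summing (9) over $1\le s\le t+m$ gives
$$e(Y_{t+m,t})+(1+\gamma)\sum_{s\le t+m}\mu_{s,t+1}\le m_t.$$
For $t<L$, the case $s=t+m+1$ of (9) gives $(1+\gamma)\mu_{t+m+1,t+1}\le e(Y_{t+m,t})$. Hence $(1+\gamma)m_{t+1}\le m_t$.

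Finally, $m_0=3$, and $F=\lambda G$ means that $Y_{L+m,L}=I/\lambda$. Therefore
$$3/\lambda^2=e(Y_{L+m,L})\le m_L\le3(1+\gamma)^{-L}.$$
So $\lambda\ge(1+\gamma)^{L/2}\ge\exp\big(c_0L/(m+1)^2\big)$, which proves the first part. ∎
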